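# A Short Proof of the U-ReRo Bounds for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Reconstruction Robustness (U-ReRo) measures how much easier it becomes to reconstruct a record when that record is in the dataset. Sauer's thesis bounds this quantity under differential privacy (DP). Its central bound covers perfect reconstruction under an arbitrary prior, in a black-box and a white-box form.

We derive both forms from one reduction. Under the uniform prior, they follow by averaging the privacy inequality. Applying that case to a relabelled attack then gives the bound for every prior. The proof is self-contained and needs neither symmetrization nor optimization over mechanisms. It also supplies a step that the thesis omits.

## 1. Introduction

Bounds on reconstruction attacks give the privacy budget $\varepsilon$ a concrete meaning. Sauer [14] gives several such bounds for U-ReRo. We take the main theorem to be the bound for perfect reconstruction [14, Theorems 7 and 8], whose uniform-prior case underlies the thesis's tightness claim and its auditing method.

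The thesis uses three lemmas. The first combines pairwise DP inequalities for the black-box bound. The second symmetrizes a mechanism over all permutations of the domain. The third solves two extremal problems over symmetric mechanisms for the white-box bound. The passage from these lemmas to arbitrary priors is not written out, and the uniform-prior bounds appear as corollaries.

We argue in the opposite direction. This paper contributes the following:

- A reduction from arbitrary priors to the uniform prior (Lemma 2). Together with one averaging step (Lemma 1), it proves both forms of the main theorem.
- Counterexamples to two misprinted constants in the original statements (Remark 2). We prove the statements with the constants that the thesis itself derives.
- Proofs, in a few lines, of the thesis's other new theorems [14, Theorems 6 and 9], so that all of its new U-ReRo bounds are covered.

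## 2. Related Work

Balle et al. [2] introduced reconstruction robustness, and Guerra-Balboa et al. [10] added the baseline correction that defines U-ReRo. Kulynych et al. [12] bound these and related risks under $f$-DP using Jensen's inequality. The same Jensen step appears in [14, Lemma 3], and we use it too.

The uniform-prior case is known in substance. For pure DP it follows from Alvim et al. [1, Theorem 1]. The $f$-DP inequality in our Proof 2 is the one-canary case of the main theorem of Mahloujifar et al. [13]. The total variation argument in Proofs 1 and 5 is a condensed form of the one in [14].

Our reduction uses two classical ideas. The first is that the sum of a channel's column maxima determines the best guessing probability under the uniform prior. Braun et al. [4] show that this sum, the Bayes capacity, bounds multiplicative leakage for every prior, and it has been applied to reconstruction in [3, 8]. The second is the threshold argument for the fractional knapsack problem [5]. Our contribution is to combine them for the additive quantity U-ReRo: the column maxima provide the nonnegative variables that the knapsack argument needs.

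The closest later work is that of Guerra-Balboa et al. [9], who develop the metric under the name *reconstruction advantage*. We recall that it contains a black-box bound which ranks single records instead of pairs, and Remark 3 borrows that idea. Its full text was not available to us, so our step-by-step comparison is with [14] only.

## 3. Background

Let $\mathcal Z$ be a discrete data domain with prior $\pi$, and let $\mathcal M:\mathcal Z^n\to\Theta$ be a mechanism. Two datasets are neighbors if they differ in at most one record. Throughout, $\varepsilon\ge0$, $0\le\delta\le1$ and $u_+=\max\{u,0\}$.

### 3.1. Differential Privacy

**Definition 1 (Privacy notions [6, 7])** *Let $(P,P')$ range over the output distributions of $\mathcal M$ on ordered pairs of neighbors.*

- *$\mathcal M$ is $(\varepsilon,\delta)$-DP if $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$.*
- *$\mathcal M$ is $f$-DP if $\mathbb E_P\phi\le1-f(\mathbb E_{P'}\phi)$ for all tests $\phi:\Theta\to[0,1]$. Here $f:[0,1]\to[0,1]$ is a trade-off function: it is convex, continuous and nonincreasing, and $f(\alpha)\le1-\alpha$.*
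- *$TV(\mathcal M)$ is the supremum of $P(S)-P'(S)$ over all such pairs and events.*

Under $(\varepsilon,\delta)$-DP, adding $P(S)\le e^\varepsilon P'(S)+\delta$ to $1-P'(S)\le e^\varepsilon(1-P(S))+\delta$ gives the standard estimate [11]

$$TV(\mathcal M)\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}.\tag{3.1}$$

### 3.2. Unbiased Reconstruction Robustness

Fix $n-1$ records, and let $P_y$ be the output distribution when the remaining record is $y$. Fix an error function $\ell$ and a threshold $\eta\ge0$. For a possibly randomized attack $R:\Theta\to\mathcal Z$, write

$$p(z\mid y)=\Pr_{\theta\sim P_y}[\ell(z,R(\theta))\le\eta].$$

**Definition 2 (U-ReRo [10])** *The advantage of $R$ is*

$$\gamma_\pi(R)=\sum_z\pi_z\,p(z\mid z)-\sum_{y,z}\pi_y\pi_z\,p(z\mid y)=\sum_{y\ne z}\pi_y\pi_z\big(p(z\mid z)-p(z\mid y)\big).\tag{3.2}$$

*The mechanism is $(\eta,\gamma)$-U-ReRo if $\gamma_\pi(R)\le\gamma$ for every attack and every choice of the fixed records.*

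The last sum runs over ordered pairs. For each $z$, the numbers $p(z\mid y)$ are the expectations under $P_y$ of a single test $\phi_z$. Hence, under the respective privacy assumptions,

$$p(z\mid x)\le e^\varepsilon p(z\mid y)+\delta,\qquad p(z\mid x)\le1-f\big(p(z\mid y)\big),\qquad p(z\mid x)-p(z\mid y)\le TV(\mathcal M).\tag{3.3}$$

The middle inequality is the definition of $f$-DP. For the other two, apply Definition 1 to the events $\{\phi_z>u\}$ and integrate over $u\in[0,1]$.

The two baseline errors are $\kappa_\pi=\sum_z\pi_z^2$ and $\kappa^+_{\pi,\eta}=\sup_{z'}\Pr_{Z\sim\pi}[\ell(Z,z')\le\eta]$.

## 4. Bounding U-ReRo

We treat classic U-ReRo first, beginning with the general bound and continuing with perfect reconstruction. We then add auxiliary knowledge.

### 4.1. Bounds on Classic U-ReRo

**Theorem 1 (General bound [14, Theorem 6])** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then every attack satisfies*

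$$\gamma_\pi(R)\le TV(\mathcal M)(1-\kappa_\pi)\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}(1-\kappa_\pi).$$

*If $\delta=0$, then also $\gamma_\pi(R)\le\kappa^+_{\pi,\eta}(e^\varepsilon-1)$.*

**Proof 1** In the last sum of (3.2), the weights total $1-\kappa_\pi$ and each difference is at most $TV(\mathcal M)$. With (3.1), this gives the first claim. If $\delta=0$, each difference is at most $(e^\varepsilon-1)p(z\mid y)$. Conditioning on the attack's guess shows that $\sum_z\pi_z\,p(z\mid y)\le\kappa^+_{\pi,\eta}$ for every $y$, which gives the second claim. ∎

The rest of this subsection concerns *perfect reconstruction*: $|\mathcal Z|=m\ge2$ is finite, and success means $R(\theta)=z$. Then $\sum_zp(z\mid y)=1$ for each $y$. Under the uniform prior $U$, the advantage of an attack is therefore its success probability minus $1/m$.

The constants of [14] are

$$a=\frac{1-\delta}{m-1+e^\varepsilon},\qquad b=\frac{1+\delta e^{-\varepsilon}}{m-1+e^{-\varepsilon}},$$

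$$D_{\varepsilon,\delta}=\frac{e^\varepsilon-1+m\delta}{e^\varepsilon+m-1}=1-ma,\qquad D_f=\max_{\alpha\in[a,b]}\big(1-f(\alpha)-\alpha\big).$$

Note that $0\le a\le1/m\le b\le1$ and $D_{\varepsilon,\delta},D_f\ge0$.

List the products $\pi_y\pi_z$ over ordered pairs $y\ne z$ as $w_1\ge w_2\ge\cdots$, and continue the list with zeros. For $A>0$ and $D\ge0$, define

$$K_\pi(A,D)=A\sum_{i=1}^kw_i+Bw_{k+1},\qquad k=\Big\lfloor\frac{m(m-1)D}{A}\Big\rfloor,\qquad B=m(m-1)D-kA,$$

and set $K_\pi(0,D)=0$. Each unordered pair occurs twice in the list. So if $(i_s,j_s)$ is the unordered pair with the $s$-th largest product and $r=\lfloor k/2\rfloor+1$, we recover the expression used in [14]:

$$K_\pi(A,D)=2A\sum_{s=1}^{\lfloor k/2\rfloor}\pi_{i_s}\pi_{j_s}+\big(B+(k\bmod2)A\big)\pi_{i_r}\pi_{j_r}.$$

The next two lemmas make up the proof of the main theorem.

**Lemma 1 (Uniform prior [14, Corollaries 1 and 2])** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then every attack satisfies $\gamma_U(R)\le\frac{m-1}{m}D_{\varepsilon,\delta}$. If $\mathcal M$ is also $f$-DP, then $\gamma_U(R)\le\frac{m-1}{m}D_f$.*

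**Proof 2** Let $\alpha$ be the mean of $p(z\mid y)$ over the pairs $y\ne z$. The success probability, which is the mean of $p(z\mid z)$, equals $1-(m-1)\alpha$. Thus

$$\gamma_U(R)=\tfrac{m-1}{m}(1-m\alpha).$$

Averaging $p(z\mid z)\le e^\varepsilon p(z\mid y)+\delta$ over these pairs gives $1-(m-1)\alpha\le e^\varepsilon\alpha+\delta$. This says that $\alpha\ge a$, so $1-m\alpha\le D_{\varepsilon,\delta}$.

For the second claim we may assume $\alpha\le1/m$, since otherwise the advantage is negative. Then $\alpha\in[a,b]$. Averaging $p(z\mid z)\le1-f(p(z\mid y))$ and using the convexity of $f$ gives $1-m\alpha\le1-f(\alpha)-\alpha\le D_f$. ∎

**Lemma 2 (From the uniform prior to any prior)** *Let $A\ge TV(\mathcal M)$ and $D\ge0$. If every attack has advantage at most $\frac{m-1}{m}D$ under the uniform prior, then every attack has advantage at most $K_\pi(A,D)$ under $\pi$.*

**Proof 3** If $A=0$, all differences in (3.2) vanish, so let $A>0$. Fix an attack $R$. For each $z$, let $\mu_z=\max_xp(z\mid x)$, attained at $x(z)$.

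Consider the attack that runs $R$ and replaces the guess $z$ by $x(z)$. Under the uniform prior it succeeds with probability $\frac1m\sum_zp(z\mid x(z))=\frac1m\sum_z\mu_z$. The hypothesis therefore gives $\sum_z\mu_z-1\le(m-1)D$. Together with (3.3), this shows that the gaps $g_{yz}=\mu_z-p(z\mid y)$ satisfy

$$p(z\mid z)-p(z\mid y)\le g_{yz},\qquad0\le g_{yz}\le A,\qquad\sum_zg_{yz}\le(m-1)D.$$

For $0\le g\le A$ we have $wg\le tg+A(w-t)_+$. Hence, for every $y$ and every $t\ge0$,

$$\sum_{z:\,z\ne y}\pi_y\pi_z\,g_{yz}\le(m-1)Dt+A\sum_{z:\,z\ne y}(\pi_y\pi_z-t)_+.\tag{4.1}$$

Take $t=w_{k+1}$ and sum over $y$. By (3.2),

$$\gamma_\pi(R)\le m(m-1)D\,w_{k+1}+A\sum_{i=1}^k(w_i-w_{k+1})=K_\pi(A,D).\qquad∎$$

**Theorem 2 (Main theorem: perfect reconstruction [14, Theorems 7 and 8])** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP. For every prior $\pi$ and every attack $R$,*

$$\gamma_\pi(R)\le K_\pi\Big(\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1},\,D_{\varepsilon,\delta}\Big).$$

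*If $\mathcal M$ is also $f$-DP, then*

$$\gamma_\pi(R)\le K_\pi\big(TV(\mathcal M),\,D_f\big).$$

**Proof 4** Lemma 1 and (3.1) supply the hypotheses of Lemma 2 in both cases. ∎

**Example 1 (Tightness under the uniform prior)** Let $n=1$. Report the true record with probability $1-(m-1)a=e^\varepsilon a+\delta$, and each other record with probability $a$. For $\delta=0$ this is generalized randomized response, the example used in [14].

For $x\ne y$, the difference $P_x(\theta)-e^\varepsilon P_y(\theta)$ equals $\delta$ at $\theta=x$ and is nonpositive elsewhere. The mechanism is therefore $(\varepsilon,\delta)$-DP. The attack $R(\theta)=\theta$ has $\alpha=a$, so it attains the first bound of Lemma 1 for all $m$, $\varepsilon$ and $\delta$.

**Remark 1 (The omitted step)** Lemmas 1 and 3 of [14] bound the sum of the differences $p(z\mid z)-p(z\mid y)$. These differences can be negative, so a bound on their sum for a given attack does not justify the knapsack estimate.

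For example, let $m=3$, publish the record, and let the attack keep the value $1$ and exchange $2$ and $3$. The differences sum to zero and $K_\pi(1,0)=0$, but the advantage under $\pi=(\frac12,\frac12,0)$ is $\frac14$. Lemma 2 avoids this problem by applying the uniform bound to the relabelled attack.

**Remark 2 (Misprints in the original statements)** Theorems 7 and 8 of [14] name only $f$-DP as a hypothesis. Their formulas involve $\varepsilon$ and $\delta$, and their supporting lemmas assume $(\varepsilon,\delta)$-DP, so we have stated that assumption. Two constants also need correction. Both counterexamples use $n=1$ and $R(\theta)=\theta$.

1. Theorem 7 of [14] prints the denominator of $A$ as $e^\varepsilon+2$, although the thesis's total variation bound has $e^\varepsilon+1$. Take $m=4$ and $\pi=(\frac12,\frac12,0,0)$. Output $1$ with probability $\frac23$ on input $1$ and with probability $\frac13$ on every other input; otherwise output $2$. This mechanism is $(\ln2,0)$-DP. The advantage is $\frac16$, whereas the printed bound is $\frac18$.

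2. Theorem 8 of [14] prints the numerator of $b$ as $1-\delta e^{-\varepsilon}$, although its Lemma 3 and Corollary 2 have $1+\delta e^{-\varepsilon}$. Take $m=3$, the uniform prior, and randomized response with probabilities $\frac12,\frac14,\frac14$. This mechanism is $(0,\frac12)$-DP, and it is $f$-DP for $f(\alpha)=\max\{1-2\alpha,(1-\alpha)/2\}$. The printed constants give $a=b=D_f=\frac16$ and the bound $\frac19$, whereas the advantage is $\frac16$.

**Remark 3 (A refinement)** The threshold in (4.1) may depend on $y$. Choosing $t=\tau\pi_y$ with $\tau\ge0$ gives

$$\gamma_\pi(R)\le(m-1)D\tau+A\sum_z(1-\pi_z)(\pi_z-\tau)_+$$

for either pair $(A,D)$ in Theorem 2. This can be strictly smaller than $K_\pi(A,D)$. For $m=4$, $e^\varepsilon=2$, $\delta=0$ and $\pi=(\frac12,\frac16,\frac16,\frac16)$, the choice $\tau=\frac16$ lowers the black-box bound from $\frac8{45}$ to $\frac7{45}$.

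### 4.2. Aux-Aware U-ReRo

We return to arbitrary $\ell$ and $\eta$, and give the attack auxiliary knowledge $\mathrm{aux}(z)$ about its target. The aux-aware advantage of [14, Definition 9] is (3.2) with

$$p(z\mid y)=\Pr_{\theta\sim P_y}\big[\ell\big(z,R(\theta,\mathrm{aux}(z))\big)\le\eta\big].$$

**Theorem 3 (Aux-aware bound [14, Theorem 9])** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then the aux-aware advantage of every attack is at most*

$$TV(\mathcal M)(1-\kappa_\pi)\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}(1-\kappa_\pi).$$

**Proof 5** For fixed $z$, the test defining $p(z\mid y)$ still does not depend on $y$, so (3.3) holds. Each difference in (3.2) is thus at most $TV(\mathcal M)$, and the weights total $1-\kappa_\pi$. Now apply (3.1). ∎

## 5. Conclusion

The perfect-reconstruction bounds of [14] follow from their own uniform-prior cases, and those cases follow by averaging. The reduction uses only a total variation bound and a bound on guessing a uniformly chosen record. Any other privacy notion that controls these two quantities therefore yields a U-ReRo bound for every prior through Lemma 2.
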